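# On Discovering Bucket Orders at All Granularities

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bucket order is a ranking with ties, and any method that discovers one must decide how weak a preference has to be to count as a tie. Kenkre, Khan and Pandit make this decision with a tolerance parameter and run their algorithms separately for each of its values. We ask whether the bucket orders for all tolerances can be discovered together, so that they are nested and their total error is nearly minimum.

We show that they can. We give a deterministic polynomial time approximation scheme for fitting a hierarchy of bucket orders, of unrestricted depth, to an arbitrary pair order matrix. It works for total error, for least squares, and for the $L_p$ error with any fixed integer $p\ge1$. In contrast, the analogous problem without directions, hierarchical correlation clustering, is APX-hard. Our main tool is a polynomial-size family of sets, computed from the data alone, that contains all the prefixes of a near-optimal solution in every strongly stochastically transitive model. We also show that forming the buckets before looking at the directions loses a factor linear in the number of entities. In particular, the SortCC heuristic has no constant approximation ratio.

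**Keywords:** rank aggregation, bucket order, ultrametric, approximation scheme.

## 1 Introduction

Rank aggregation turns many conflicting opinions about a set of entities into one ordering. When some entities are nearly indistinguishable, a suitable output is a *bucket order* [9, 11]: a sequence of groups, called buckets, whose members are tied.

Take a survey of movies as an example. One reader wants three tiers and another wants thirty. Both requests are reasonable, and the two answers should agree. A movie should not be above another in the coarse list and below it in the fine one. The survey should therefore report a hierarchy, in which each tier is divided into ordered subtiers.

This issue is visible in the work of Kenkre, Khan and Pandit [13]. They fix a tolerance $\beta$ and label a pair as a tie when its preference fraction is within $\beta$ of one half. They form buckets by correlation clustering and then order the buckets. Their experiments sweep over $\beta$ and find that the quality of the output can change abruptly. Nothing relates the outputs for different values of $\beta$.

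In this paper, we consider the following question: *can one efficiently find nested bucket orders, one for each tolerance, whose total disagreement with the labeled data is nearly minimum?* Clustering first would lead to hierarchical correlation clustering, which has no approximation scheme unless P = NP. We show that the problem with directions does have one, however many levels the hierarchy needs.

## 2 Past Work and Our Results

**Some Definitions:** Let $V$ be a set of $n\ge2$ entities. A *pair order matrix* $M$ has entries in $[0,1]$ with $M(u,v)+M(v,u)=1$. Here $M(u,v)$ is the fraction of comparisons that put $u$ before $v$. The *margin matrix* is $A(u,v)=M(u,v)-\frac12$. A *PTAS* is a $(1+\varepsilon)$-approximation algorithm that runs in polynomial time for each fixed $\varepsilon>0$.

### 2.1 Past Work

Fagin et al. [9] gave constant-factor algorithms for aggregating rankings with ties. Gionis et al. [11] introduced the problem of fitting a single bucket order to $M$ in $L_1$. They obtained ratio 9 by adapting the pivoting method of Ailon, Charikar and Newman [2]. Kenkre et al. [13] proposed the heuristics SortCC and PivotCC and left their approximation ratios open. Recent work gives integer programs and heuristics for a single bucket order [3, 17]. For total orders, Kenyon-Mathieu and Schudy [14] gave a PTAS.

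Fitting a hierarchy of *unordered* partitions is the problem of fitting an ultrametric. Ailon and Charikar [1] obtained ratio $O((\log n\log\log n)^{1/p})$ in the $L_p$ norm. For $p=1$, Cohen-Addad et al. [8] gave the first constant ratio. An et al. [5] improved it to 25.7846, the best that we know of. Even a single level is APX-hard [7].

Studying preference probabilities through their nested threshold relations is classical; see Roberts [16]. Shah et al. [18] study the estimation of strongly stochastically transitive matrices under random noise. We know of no earlier approximation guarantee for fitting nested bucket orders to arbitrary data.

### 2.2 Our Results

- We give a deterministic PTAS for fitting a bucket hierarchy, for every fixed integer $p\ge1$ (Theorem 5.1). The levels may be prescribed or chosen by the algorithm. The exponent of the running time does not depend on their number.
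- We construct one polynomial-size family of candidate prefixes that serves all strongly stochastically transitive models at a given scale of error (Theorem 4.3).
- For $p=1$, there is no fully polynomial scheme unless P = NP (Theorem 6.1). Every method that forms its buckets from the unsigned margins has ratio $\Omega(n)$, and so do SortCC and PivotCC (Theorem 6.2).

Our approach is geometric. The rows of a hierarchy's matrix form a monotone chain, and a monotone chain has only a bounded number of well-separated points in any ball of comparable radius. A cut of the chain can therefore be described, accurately enough, by one entity and a constant number of bits at each of $O(\log n)$ scales. We enumerate these descriptions and run a dynamic program on the resulting sets.

Several ingredients have precedents. Dynamic programming over a restricted family of sets is used in noisy sorting [6], and nets at all scales are standard in proximity search [15]. Our greedy subspace follows the weak regularity argument of Frieze and Kannan [10]. Replacing a solution in stages by approximate best responses is in the spirit of Goldreich, Goldwasser and Ron [12].

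## 3 Problem Formulations

### 3.1 Bucket Hierarchy Problem

A *bucket hierarchy* is an ordering $v_1,\dots,v_n$ of $V$ together with *gaps* $g_1,\dots,g_{n-1}\in[0,\frac12]$. Its bucket order at tolerance $\beta$ is obtained by cutting between $v_i$ and $v_{i+1}$ whenever $g_i>\beta$. As $\beta$ grows, consecutive buckets merge, and every nested sequence of bucket orders arises in this way. The *matrix* of the hierarchy is the skew-symmetric matrix $T$ with
$$T(v_i,v_j)=\max(g_i,\dots,g_{j-1})\qquad(i<j).$$

Fix an integer $p\ge1$. The input is a rational margin matrix $A$ and a set $H$ of allowed gaps. The set $H$ is either $[0,\frac12]$ or a finite list of rationals in that interval containing $0$. The goal is to find a hierarchy with gaps in $H$ that minimizes
$$\mathrm{cost}(T)=\sum_{u,v}|A(u,v)-T(u,v)|^p .$$
We write OPT for the minimum.

The case $p=1$ is the question of Section 1. Let $A_\beta(u,v)$ be the sign of $A(u,v)$ if $|A(u,v)|>\beta$, and $0$ otherwise. Up to the convention at equality, this is the labeling of [13] with the directions retained. Similarly, $T_\beta$ encodes the bucket order at tolerance $\beta$. Integrating entry by entry gives
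$$\int_0^{1/2}\sum_{u,v}|A_\beta(u,v)-T_\beta(u,v)|\,d\beta=\sum_{u,v}|A(u,v)-T(u,v)|.\tag{3.1}$$

Finitely many tolerances $\beta_1<\dots<\beta_L$, with positive weights $w_i$ summing to $\frac12$, are also covered. Replace $A$ by $\sum_iw_iA_{\beta_i}$, let $H$ be the set of partial sums of the weights, and apply (3.1). The one-level case $H=\{0,\frac12\}$ is the bucket order problem of [11, 13].

**Remarks:** One cannot ask for a constant ratio at each tolerance separately. Take two entities $a,b$. For every other entity $d$, let $A(d,a)=\frac14$ and $A(d,b)=\frac12$, and give all remaining pairs margin $0$. For $\beta<\frac14$, the matrix $A_\beta$ is exactly a bucket order that ties $a$ and $b$, so a finite ratio forces this tie. For $\frac14\le\beta<\frac12$, the tie costs at least $2(n-2)$. Putting $b$ alone after one bucket of all the others costs $2$.

### 3.2 Templates and Placements

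A *template* is a real skew-symmetric $m\times m$ matrix $K$ such that $K(x,x')$ is nonincreasing in $x$. This is the monotonicity condition that defines strong stochastic transitivity. The matrix of a hierarchy, indexed by positions, is a template.

A *placement* is any map $\pi:V\to[m]$, not necessarily injective. Its cost is
$$\mathrm{cost}(\pi)=\sum_{u,v}|A(u,v)-K(\pi(u),\pi(v))|^p .$$
The *prefixes* of a map $\pi$ into $[m]$ are the sets $\{v:\pi(v)\le x\}$ for $0\le x\le m$.

Throughout, constants may depend on $p$ and numerical parameters are rational. To *compute* a family means to list it deterministically, in time polynomial in the input length and in the stated bound on its size.

## 4 Discovering the Candidate Prefixes

We first treat a simpler problem, in which the rows of $A$ are assigned to the points of an unknown monotone chain.

A *point* is a tuple $y=(y^1,\dots,y^\ell)$ of vectors in $\mathbb R^V$, with norm
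$$\|y\|=\Big(\frac1\ell\sum_{i=1}^{\ell}\sum_{u\in V}|y^i(u)|^p\Big)^{1/p}.$$
We identify the row $a_v=A(v,\cdot)$ with the point $(a_v,\dots,a_v)$. Our constructions use only the rows, so they do not depend on $\ell$.

A *chain* is a sequence of points $y_1\ge y_2\ge\dots\ge y_m$, compared coordinatewise. Given a chain, put
$$r_v=\min_x\|a_v-y_x\|.$$
Note that $|r_u-r_v|\le\|a_u-a_v\|$.

**Claim 4.1.** *If $x\le x'\le x''$, then $\|y_x-y_{x'}\|\le\|y_x-y_{x''}\|$. A set of chain points with pairwise distances in $[\delta,\Delta]$, where $\delta>0$, has at most $1+(\Delta/\delta)^p$ members.*

*Proof.* Since $(s+t)^p\ge s^p+t^p$ for $s,t\ge0$, we have
$$\|y_x-y_{x''}\|^p\ge\|y_x-y_{x'}\|^p+\|y_{x'}-y_{x''}\|^p.$$
This gives the first statement. Applying it along consecutive members of the set gives the second. ∎

Next, we express the loss approximately as an inner product. We write $\|\cdot\|_2$ for the norm of a Hilbert space.

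**Claim 4.2.** *For $\tau\in(0,1)$, there are an integer $\Gamma\le\mathrm{poly}(1/\tau)$ and maps $\Phi,\Psi$ from $\mathbb R$ to a Hilbert space such that, for all reals $a,y$, we have $\|\Phi(a)\|_2^2\le|a|^p$, $\|\Psi(y)\|_2^2\le\Gamma^2|y|^p$, and*
$$\big|\,|a-y|^p-|a|^p-|y|^p-\langle\Phi(a),\Psi(y)\rangle\big|\le\tau(|a|^p+|y|^p).$$
*For rational $a,a'$, the number $\langle\Phi(a),\Phi(a')\rangle$ is rational and efficiently computable.*

*Proof.* Let $\varphi(a,y)=|a-y|^p-|a|^p-|y|^p$ and $\delta=\tau/(p2^{p+1})$. Take orthonormal vectors $e_\alpha$ indexed by the numbers $\alpha=\pm(1+\delta)^i$, $i\in\mathbb Z$. For $a\ne0$, let $\tilde a$ be $a$ rounded towards zero to such a number. Put $\Phi(0)=\Psi(0)=0$, and otherwise
$$\Phi(a)=|\tilde a|^{p/2}e_{\tilde a},\qquad \Psi(y)=\sum_{\delta|y|\le|\alpha|\le|y|/\delta}\frac{\varphi(\alpha,y)}{|\alpha|^{p/2}}\,e_\alpha .$$
The assertions about $\Phi$ alone are immediate. The sum defining $\Psi(y)$ has $O(\delta^{-1}\log\delta^{-1})$ terms, each of squared length $O(\delta^{-3p}|y|^p)$. This gives $\Gamma$.

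The approximation is exact when $ay=0$. Otherwise, let $\mu=\max(|a|,|y|)$. On $[-\mu,\mu]^2$, the function $\varphi$ is $p2^p\mu^{p-1}$-Lipschitz in each argument, and it vanishes on both axes. Hence $|\varphi(a,y)-\varphi(\tilde a,y)|\le p2^p\delta\mu^p$.

If $\tilde a$ is in the range of the sum, the inner product equals $\varphi(\tilde a,y)$. If not, the inner product is $0$ and $\min(|\tilde a|,|y|)\le\delta\mu$, so $|\varphi(\tilde a,y)|\le p2^p\delta\mu^p$. In both cases, the total error is at most $\tau\mu^p$. ∎

We now handle a single scale. It is essential that the size of the family below does not depend on $n$.

**Theorem 4.1.** *Let $\rho>0$ and $\eta\in(0,1)$, and let the rows of $Q\subseteq V$ be pairwise within distance $\rho$. One can compute a family $\mathcal L(Q,\rho,\eta)$ of at most $2^{\mathrm{poly}(1/\eta)}$ subsets of $Q$ with the following property. For every chain with $r_v\le\rho$ for all $v\in Q$, there is a map $b:Q\to[m]$ such that*

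1. *every prefix of $b$ is in $\mathcal L(Q,\rho,\eta)$;*
2. *$\|a_v-y_{b(v)}\|\le2\rho$ for all $v\in Q$;*
3. *$\sum_{v\in Q}(\|a_v-y_{b(v)}\|^p-r_v^p)\le\eta|Q|\rho^p$.*

*Proof.* We may assume $Q\neq\emptyset$. Translate one row of $Q$ to the origin, and scale so that $2\rho=1$. Put
$$\tau=\frac{\eta}{2^p(p+10)},\qquad \kappa=\lceil1+(2/\tau)^p\rceil,\qquad\theta=\frac{\tau}{\kappa\Gamma},$$
with $\Gamma$ from Claim 4.2. Let $f_v=(\Phi(a_v(u)))_{u\in V}$, so that $\|f_v\|_2\le1$. Below, $\mathbb E$ denotes an average over $Q$.

*The family.* We build a subspace $E$, starting from $\{0\}$. Let $f_v^\perp$ be the component of $f_v$ orthogonal to the current $E$. While some $u\in Q$ has $\mathbb E_v\langle f_u^\perp,f_v^\perp\rangle^2>\theta^4$, add $f_u$ to $E$. Each step reduces $\mathbb E_v\|f_v^\perp\|_2^2$ by more than $\theta^4$, so $\dim E\le\theta^{-4}$. At the end, the operator $\mathbb E_v\,f_v^\perp(f_v^\perp)^{\mathsf T}$ has Frobenius norm at most $\theta^2$. Therefore
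$$\mathbb E_v|\langle f_v^\perp,z\rangle|\le\theta\|z\|_2\quad\text{for every }z.\tag{4.1}$$

Let $Z\subseteq E$ be a grid of $2^{\mathrm{poly}(1/\eta)}$ vectors that comes within $\tau$ of every vector of $E$ of length at most $\Gamma$. Gram–Schmidt orthogonalization lets us take its members to be rational combinations of the $f_v$, so all computations are rational.

A *rule* is a nonempty list of at most $\kappa$ pairs $(o_i,\tilde z_i)$, where $o_i\in[0,1]$ is a multiple of $\tau$ and $\tilde z_i\in Z$. It sends $v$ to the first index $i$ minimizing the *score* $o_i+\langle f_v,\tilde z_i\rangle$. The family $\mathcal L$ consists of all prefixes of all rules.

*The map.* Given a chain, fix a nearest chain point for each row of $Q$. Each of these points is within distance $1$ of every row of $Q$, and in particular has norm at most $1$. Choose a maximal subset of them with pairwise distances at least $\tau$, and let its indices be $x_1<x_2<\cdots$. By Claim 4.1, there are at most $\kappa$ indices. Since $s\mapsto s^p$ is $p$-Lipschitz on $[0,1]$,
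$$\min_i\|a_v-y_{x_i}\|^p\le r_v^p+p\tau .$$

Let $z_i=\frac1\ell\sum_{l=1}^{\ell}(\Psi(y_{x_i}^l(u)))_{u\in V}$. By convexity, $\|z_i\|_2\le\Gamma$. Claim 4.2 shows that $\|a_v-y_{x_i}\|^p-\|a_v\|^p$ is within $2\tau$ of $\|y_{x_i}\|^p+\langle f_v,z_i\rangle$.

Choose $o_i$ within $\tau$ of $\|y_{x_i}\|^p$, and $\tilde z_i$ within $\tau$ of the projection of $z_i$ on $E$. For every $i$, the score then differs from $\|a_v-y_{x_i}\|^p-\|a_v\|^p$ by at most
$$\mathrm{err}(v)=4\tau+\sum_{i'}|\langle f_v^\perp,z_{i'}\rangle|.$$
By (4.1), $\mathbb E_v\,\mathrm{err}(v)\le5\tau$.

Set $b(v)=x_i$ when this rule sends $v$ to $i$. Properties 1 and 2 hold by construction. Moreover, $\|a_v-y_{b(v)}\|^p\le r_v^p+p\tau+2\,\mathrm{err}(v)$. The average excess is thus at most $(p+10)\tau=\eta\rho^p$. ∎

Different entities may lie at very different distances from the chain, and we do not know these distances. The next theorem handles all scales together.

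**Theorem 4.2.** *Given $R>0$ and $\eta\in(0,1)$, one can compute a family $\mathcal G(R,\eta)$ of at most $n^{\mathrm{poly}(1/\eta)}$ subsets of $V$ with the following property. For every chain with $\sum_vr_v^p\le R^p$, there is a map $b:V\to[m]$ with all prefixes in $\mathcal G(R,\eta)$ and*
$$\sum_v\|a_v-y_{b(v)}\|^p\le\sum_vr_v^p+\eta R^p .$$

*Proof.* Put
$$J=\lceil\log_2n\rceil,\qquad R_j=2^{-j}R,\qquad c=1208^p+2,\qquad\eta'=\frac{\eta}{20^p(2^pc+3)}.$$

*The cells.* Let $V_{-1}=V$. For $j=0,\dots,J$, start with $W=V_{j-1}$. Find a maximal set $C\subseteq W$ whose rows are pairwise more than $3R_j$ apart. If, for some $w\in V$, there are $c$ members of $C$ whose rows are within $603R_j$ of $a_w$, call these $c$ members a *crowd*. Delete them from $W$ and compute $C$ afresh.

When no crowd is found, put $V_j=W$ and assign each $v\in V_j$ to a nearest member of $C$. The resulting classes are the *cells of scale $j$*, and the members of $C$ are their *centers*. Each row is within $3R_j$ of the row of its center, so each cell has diameter at most $6R_j$. Put $V_{J+1}=\emptyset$.

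For any chain, a crowd of scale $j$ contains an entity with $r_v>R_j$. Otherwise, the nearest chain points of its $c$ members would have pairwise distances in $[R_j,1208R_j]$, contrary to Claim 4.1. In particular, if $V_0\ne V$, no chain satisfies the hypothesis. So we assume $V_0=V$.

*The family.* A *description* consists of an anchor $w\in V$ and three items for each cell $U$, of each scale $j$, whose center's row is within $603R_j$ of $a_w$:

- a bit;
- a set $Q_U\in\{U,\ U\setminus V_{j+1}\}$;
- a set $L_U\in\mathcal L(Q_U,20R_j,\eta')$.

There are fewer than $c$ such cells at each scale. Hence the number of descriptions is at most
$$n\cdot\big(4\cdot2^{\mathrm{poly}(1/\eta')}\big)^{c(J+1)}=n^{\mathrm{poly}(1/\eta)}.$$
Each description defines a set through Algorithm 1, where $z_+$ is the coordinatewise positive part of $z$. The family $\mathcal G$ consists of these sets and $\emptyset$.

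> **Algorithm 1: Testing whether $v$ is in the described set**
>
> 1. If $\|a_v-a_w\|>300R$, return whether $\|(a_w-a_v)_+\|\le80R$. Otherwise set $j=0$.
> 2. Let $U$ be the cell of scale $j$ containing $v$.
> 3. If $\|a_v-a_w\|>300R_j$, return the bit of $U$.
> 4. If $v\in Q_U$, return whether $v\in L_U$.
> 5. Increase $j$ by one and go to step 2.

Whenever step 2 is reached, $v\in V_j$ and $\|a_v-a_w\|\le600R_j$. Thus the required items are in the description. The algorithm ends by scale $J$.

*The map.* Fix a chain satisfying the hypothesis. Call a cell $U$ of scale $j$ *remote* if $r_v>R_j$ for all $v\in U$. Let $Q(U)=U$ if $U$ is remote, and $Q(U)=U\setminus V_{j+1}$ otherwise. An entity $v$ *stops* at the first scale at which its cell $U$ has $v\in Q(U)$. We then say that $U$ is *used*.

Every member of a used cell $U$ of scale $j$ is within $20R_j$ of the chain. For $j=0$, this follows from the hypothesis. For $j>0$, take an entity $v$ that stops at $U$. Its preceding cell is not remote, so $r_v\le7R_{j-1}=14R_j$, and $U$ has diameter at most $6R_j$.

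For each used cell, Theorem 4.1 with $\rho=20R_j$ therefore gives a map $b_U$ on $Q(U)$. Set $b(v)=b_U(v)$ when $v$ stops at $U$. Then
$$\|a_v-y_{b(v)}\|\le40R_j\quad\text{if $v$ stops at scale $j$ or later.}\tag{4.2}$$

*The cost.* Summing over all cells,
$$\sum_j\sum_{U\text{ of scale }j}|Q(U)|R_j^p\le\sum_v\sum_{j:R_j<r_v}R_j^p+\sum_{j<J}|V_j\setminus V_{j+1}|R_j^p+nR_J^p .$$
The first term is at most $2R^p$, by a geometric sum, and the last is at most $R^p$. For $j<J$, the set $V_j\setminus V_{j+1}$ is a union of crowds of scale $j+1$. Each crowd has $c$ members, one of which has $r_v>R_j/2$. All crowds are disjoint, so the middle term is at most $2^pcR^p$.

The summands in property 3 of Theorem 4.1 are nonnegative, so we may keep only those of the entities that stop at $U$. The total excess of $b$ is thus at most $\eta'20^p(2^pc+3)R^p=\eta R^p$.

*The prefixes.* Let $P=\{v:b(v)\le x\}$ be nonempty. We may take $x$ to be a value of $b$. Choose the anchor $w$ to minimize $\|a_w-y_x\|$. By (4.2), $\|a_w-y_x\|\le40R$.

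For a cell $U$ of scale $j$, let $U'$ be the set of its members that stop at scale $j$ or later. Let the bit of $U$ say whether $U'\subseteq P$. Take $Q_U=Q(U)$. If $U$ is used, take $L_U=\{v\in Q(U):b_U(v)\le x\}$, and otherwise take $L_U=\emptyset$. We check each way in which Algorithm 1 can return.

Suppose it returns in step 1. If $v\in P$, then $y_{b(v)}\ge y_x$, and so
$$\|(a_w-a_v)_+\|\le\|a_w-y_x\|+\|y_{b(v)}-a_v\|\le80R.$$
If $v\notin P$, the same argument gives $\|(a_v-a_w)_+\|\le80R$. These two inequalities cannot both hold, because $\|a_v-a_w\|>300R$. The answer is therefore correct.

Suppose it returns in step 3. Then $v\in U'$, so the answer is correct unless $U'$ contains entities $u,u'$ with $b(u)\le x<b(u')$. In that case, Claim 4.1 and (4.2) give
$$\|y_{b(u)}-y_x\|\le\|y_{b(u)}-y_{b(u')}\|\le86R_j .$$
Hence $\|a_v-y_x\|\le(6+40+86)R_j=132R_j$. By the choice of $w$, we get $\|a_v-a_w\|\le264R_j$, which contradicts the condition of step 3.

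Finally, if it returns in step 4, then $v$ stops at $U$ and $b(v)=b_U(v)$, so the answer is correct. Thus $P\in\mathcal G$. ∎

In the ranking problem, the chain itself depends on the placement. Moving every entity to its best position at once may therefore increase the cost. We avoid this by keeping several placements, replacing them one at a time, and merging them through order statistics.

**Theorem 4.3.** *Given $A$, $R>0$ and $\varepsilon\in(0,1)$, one can compute a family $\mathcal F(R,\varepsilon)$ of at most $n^{\mathrm{poly}(1/\varepsilon)}$ subsets of $V$ with the following property. For every template $K$ and every placement $\pi$ with $\mathrm{cost}(\pi)\le R^p$, there is a placement $\sigma$ in the same template with all prefixes in $\mathcal F(R,\varepsilon)$ and*
$$\mathrm{cost}(\sigma)\le\mathrm{cost}(\pi)+\varepsilon R^p.$$

*Proof.* Let $t$ be the least power of two with $t\ge40/\varepsilon$. Put $k=t^2+2t$, $\eta=\varepsilon/(4k^p)$ and $\mathcal G=\mathcal G(kR,\eta)$.

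*The family.* Let $\mathcal S$ be a list of maps $s:V\to\{t+1,\dots,k-t\}$ such that the values of a random member are uniform and pairwise independent. For example, embed $V$ in $\mathbb F_2^{\lceil\log_2n\rceil}$ and take all affine maps to $\mathbb F_2^{2\log_2t}$. There are $n^{O(\log t)}$ of these. The family $\mathcal F$ consists of the sets
$$\{v: v\text{ lies in at least }s(v)\text{ of }P_1,\dots,P_k\},\qquad s\in\mathcal S,\quad P_1,\dots,P_k\in\mathcal G.$$

*Replacing the placements.* For two placements, define
$$X(\pi',\pi'')=\sum_{u,v}|A(u,v)-K(\pi'(u),\pi''(v))|^p.$$
This is symmetric in $\pi',\pi''$, since $A$ and $K$ are skew-symmetric. Start with $\pi_1=\dots=\pi_k=\pi$, and let
$$D=\frac1{k(k-1)}\sum_{i\ne l}X(\pi_i,\pi_l).$$
Initially $D=\mathrm{cost}(\pi)$. We replace each $\pi_i$ in turn by a placement with all prefixes in $\mathcal G$, raising $D$ by at most $\varepsilon R^p/(2k)$ each time. In particular, $D\le2R^p$ throughout.

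To replace $\pi_i$, let $y_x$ be the tuple of the $k-1$ vectors $(K(x,\pi_l(v)))_{v\in V}$ with $l\ne i$. These points form a chain. For every placement $b$,
$$\sum_u\|a_u-y_{b(u)}\|^p=\frac1{k-1}\sum_{l\ne i}X(b,\pi_l).\tag{4.3}$$
The terms of $D$ involving $\pi_i$ add up to $2/k$ times the value of (4.3) at $b=\pi_i$. Hence $\sum_ur_u^p\le kD/2\le(kR)^p$, and Theorem 4.2 applies. It gives a map $b$ for which (4.3) exceeds its minimum by at most $\eta(kR)^p=\varepsilon R^p/4$. Replacing $\pi_i$ by $b$ raises $D$ by at most $\varepsilon R^p/(2k)$, as required.

After all $k$ replacements, $D\le\mathrm{cost}(\pi)+\varepsilon R^p/2$.

*Merging the placements.* Choose $s\in\mathcal S$ at random, and let $\sigma(v)$ be the $s(v)$-th smallest of $\pi_1(v),\dots,\pi_k(v)$. Then $\sigma(v)\le x$ exactly when $v$ lies in at least $s(v)$ of the sets $\{u:\pi_i(u)\le x\}$. So every prefix of $\sigma$ is in $\mathcal F$.

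For each $v$, sort the indices $i$ by $\pi_i(v)$, breaking ties arbitrarily. Let $I_v$ be the $t^2$ indices that remain after removing the first $t$ and the last $t$. Fix $u\ne v$, and write
$$e(i,l)=|A(u,v)-K(\pi_i(u),\pi_l(v))|^p.$$

Let $i\in I_u$. Let $i'$ be one of the first $t$ indices for $u$, and $i''$ one of the last $t$. By monotonicity, $K(\pi_i(u),\pi_i(v))$ lies between $K(\pi_{i'}(u),\pi_i(v))$ and $K(\pi_{i''}(u),\pi_i(v))$. Hence $e(i,i)\le e(i',i)+e(i'',i)$. Summing over $t$ disjoint pairs $(i',i'')$ gives
$$t\,e(i,i)\le\sum_{l\ne i}e(l,i).$$
The expected cost of the pair $(u,v)$ under $\sigma$ is therefore
$$\frac1{t^4}\sum_{i\in I_u,\ l\in I_v}e(i,l)\le\frac{1+1/t}{t^4}\sum_{i\ne l}e(i,l).$$
Pairs with $u=v$ cost nothing under $\sigma$. Summing over the others,
$$\mathbb E\,\mathrm{cost}(\sigma)\le\Big(1+\frac1t\Big)\Big(1+\frac2t\Big)^2D\le\Big(1+\frac\varepsilon4\Big)D\le\mathrm{cost}(\pi)+\varepsilon R^p .$$
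Some $s\in\mathcal S$ achieves this bound. ∎

## 5 Algorithm for the Bucket Hierarchy Problem

We first show how to optimize over a family of prefixes. Let $\mathcal F$ be a family containing $\emptyset$ and $V$, and let $H'\subseteq H$ be a finite set containing $0$. For $S\subseteq S'$ in $\mathcal F$ and $h\in H'$, define $F(S,S',h)$ as the minimum of
$$\sum_{u,v\in S'\setminus S}|A(u,v)|^p\tag{5.1}$$
and of all the values
$$F(S,P,g)+F(P,S',g)+2\sum_{u\in P\setminus S}\ \sum_{v\in S'\setminus P}|A(u,v)-g|^p,\tag{5.2}$$
where $P\in\mathcal F$, $S\subsetneq P\subsetneq S'$, $g\in H'$ and $g\le h$. The table can be filled in order of increasing $|S'\setminus S|$, with a number of operations polynomial in $n$, $|\mathcal F|$ and $|H'|$.

**Claim 5.1.** *The value $F(\emptyset,V,\max H')$ is the cost of a hierarchy with gaps in $H'$, which can be recovered from the table. Let $K$ be the template of any hierarchy with gaps in $H'$, and let $\sigma$ be a placement in $K$ with all prefixes in $\mathcal F$. Then $F(\emptyset,V,\max H')\le\mathrm{cost}(\sigma)$.*

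*Proof.* Option (5.1) ties all of $S'\setminus S$. Option (5.2) joins two hierarchies with gaps at most $g$ by a gap equal to $g$, so every pair across the join receives the value $g$. The first statement follows by induction.

For the second, let $g_1,\dots,g_{n-1}$ be the gaps of $K$, and let $P_x=\{v:\sigma(v)\le x\}$. Suppose $x<x'$ and that $h\in H'$ is at least each of $g_{x+1},\dots,g_{x'-1}$. We show, by induction on $x'-x$, that $F(P_x,P_{x'},h)$ is at most the cost of $\sigma$ on the pairs inside $P_{x'}\setminus P_x$.

If $x'=x+1$, that cost equals (5.1). Otherwise, let $g_z$ be a largest gap with $x<z<x'$. If $P_z$ equals $P_x$ or $P_{x'}$, apply the induction hypothesis to $(z,x')$ or $(x,z)$, respectively. If not, use (5.2) with $P=P_z$ and $g=g_z$. This accounts exactly for the pairs across $z$, since $K(i,j)=g_z$ for $x<i\le z<j\le x'$. The induction hypothesis bounds the other two terms. ∎

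Let $N$ be a common denominator of the entries of $A$ and, if $H$ is finite, of the members of $H$.

> **Algorithm 2: Bucket Hierarchy Discovery**
>
> 1. Sort the entities by decreasing row sum and set $g_i=A(v_i,v_{i+1})$. If these gaps lie in $H$ and give cost $0$, return this hierarchy.
> 2. For each power of two $R$ in $[1/(2N),\,2n^2]$, do steps 3 and 4.
> 3. If $H$ is finite, let $H'=H$. Otherwise, let $H'$ consist of $0$ and all multiples of $\varepsilon R/n^2$ in $[0,\frac12]$ that are within $2R$ of an entry of $A$.
> 4. Run the dynamic program with $H'$ and $\mathcal F(2R,\varepsilon)\cup\{\emptyset,V\}$.
> 5. Return the cheapest hierarchy found.

**Theorem 5.1.** *For every fixed integer $p\ge1$ and every $\varepsilon\in(0,1)$, a bucket hierarchy with gaps in $H$ and cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found deterministically. The running time is $n^{\mathrm{poly}(1/\varepsilon)}$ times a polynomial in the input length.*

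*Proof.* There are $O(\log(nN))$ values of $R$. When $H$ is an interval, $|H'|=O(n^4/\varepsilon)$. The running time follows from Theorem 4.3.

Suppose $\mathrm{OPT}=0$. Then the rows of $A$, in the optimal order, form a chain. Entities with equal row sums thus have identical rows and columns, and step 1 succeeds.

Suppose $\mathrm{OPT}>0$. We claim that $\mathrm{OPT}\ge(2N)^{-p}$. For finite $H$, every error is a multiple of $1/N$, which proves the claim. For $H=[0,\frac12]$, a smaller cost would put every entry of $T$ at distance less than $1/(2N)$ from that of $A$. Rounding commutes with maxima, so rounding the gaps to the nearest multiples of $1/N$ would give cost $0$.

Since also $\mathrm{OPT}\le n^2$, the algorithm tries a value $R$ with $\mathrm{OPT}^{1/p}\le R\le2\,\mathrm{OPT}^{1/p}$. Fix this $R$ and an optimal hierarchy.

If $H$ is an interval, round the gaps down to multiples of $\varepsilon R/n^2$. Each original gap $g_i$ is within $R$ of $A(v_i,v_{i+1})$, so the rounded gaps lie in $H'$. The matrix changes by at most $\varepsilon R$ in the $L_p$ norm. For either kind of $H$, we now have a hierarchy with gaps in $H'$ and cost at most
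$$(\mathrm{OPT}^{1/p}+\varepsilon R)^p\le(2R)^p.$$

Apply Theorem 4.3 to its template and the placement $v_i\mapsto i$, and then apply Claim 5.1. The output has cost at most
$$(\mathrm{OPT}^{1/p}+\varepsilon R)^p+\varepsilon(2R)^p\le\big((1+2\varepsilon)^p+4^p\varepsilon\big)\mathrm{OPT}.$$
Dividing $\varepsilon$ by a constant that depends on $p$ completes the proof. ∎

## 6 Lower Bounds

### 6.1 Exact Optimization

**Theorem 6.1.** *For $p=1$ and $H=[0,\frac12]$, the problem is NP-hard. It has no fully polynomial approximation scheme unless P = NP.*

*Proof.* Given a tournament, let $A(u,v)=\frac12$ for each arc $(u,v)$. Let $\phi$ be the minimum number of backward arcs in a total order. Computing $\phi$ is NP-hard [4]. An optimal total order with all gaps $\frac12$ has cost $2\phi$.

Conversely, for any hierarchy and $\beta<\frac12$, the integrand of (3.1) is four times the number of backward arcs plus twice the number of tied pairs. This is four times the expected number of backward arcs when each bucket is ordered at random, so it is at least $4\phi$. Hence $\mathrm{OPT}=2\phi$. A $(1+n^{-2})$-approximation would determine $\phi$. ∎

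### 6.2 Clustering Before Ordering

Call an algorithm *direction-blind* if it chooses its partition at every tolerance from the unsigned margins $|A(u,v)|$ alone, possibly at random. It may then use all of $A$, and unlimited time, to order the parts.

**Theorem 6.2.** *Let $n\ge3$ and $\frac12\in H$. No direction-blind algorithm has expected approximation ratio less than $2^p(n-2)$. For the bucket order problem, SortCC and PivotCC have ratio at least $2(n-2)$ for every $\beta\in(0,\frac12]$.*

*Proof.* Let $A(v_i,v_j)=\frac12$ for all $i<j$, except that $A(v_1,v_n)=0$. The order $v_1,\dots,v_n$ with all gaps $\frac12$ shows that $\mathrm{OPT}\le2^{1-p}$.

Let $A'$ be the margin matrix of the bucket order $\{v_1,v_n\}\prec\{v_2\}\prec\dots\prec\{v_{n-1}\}$. It has the same unsigned margins as $A$, and its optimum is $0$. The partitions at all tolerances determine $|T|$. So a direction-blind algorithm with finite ratio must produce $|T|=|A|$ with probability one, on both inputs.

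In particular, $v_1$ and $v_n$ are tied at every tolerance. Hence $T(v_1,v_i)=T(v_n,v_i)=\pm\frac12$ for $1<i<n$. But $A(v_1,v_i)=\frac12$ and $A(v_n,v_i)=-\frac12$. One of these two entries has error $1$, as does its transpose. The cost on $A$ is at least $2(n-2)$, which proves the first statement.

For the second, the correlation clustering instance that [13] builds from $A$ has exactly one positive edge, $\{v_1,v_n\}$. Both heuristics therefore put $v_1$ and $v_n$ in one bucket, whatever pivots they draw. Since $|\frac12-z|+|-\frac12-z|\ge1$ for every $z$, their cost is at least $2(n-2)$, while $\mathrm{OPT}\le1$. ∎

This input arises from the four rankings $(v_1,\dots,v_{n-1})$, $(v_2,\dots,v_n)$, $(v_1,v_n)$ and $(v_n,v_1)$. Rankings of subsets are allowed in [13]. The theorem does not settle the ratio when every input ranking contains all the entities.

## 7 Conclusions

We formulated the discovery of bucket orders at all tolerances as one fitting problem and gave a deterministic PTAS for it. The directions of the preferences are essential: the undirected analogue is APX-hard, and ignoring the directions while forming the buckets loses a linear factor.

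The exponent of our running time is very large, so the result establishes approximability and does not give a practical method. It remains open whether time $f(\varepsilon)\,n^{O(1)}$ is possible. Since Theorem 4.3 holds for every template, it would also be interesting to find other classes of transitive models that can be optimized over a given family of prefixes.

## References

[1] N. Ailon and M. Charikar. Fitting tree metrics: Hierarchical clustering and phylogeny. *SIAM Journal on Computing*, 40(5):1275–1291, 2011.

[2] N. Ailon, M. Charikar, and A. Newman. Aggregating inconsistent information: Ranking and clustering. *Journal of the ACM*, 55(5), 2008.

[3] J. A. Aledo, C. Domínguez, J. de D. Jaime-Alcántara, and M. Landete. An optimization-based approach to ranking aggregation with weak order outputs. arXiv:2511.19345, 2025.

[4] N. Alon. Ranking tournaments. *SIAM Journal on Discrete Mathematics*, 20(1):137–142, 2006.

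[5] H.-C. An, M.-J. Kao, C. Lee, and M.-T. Lee. Handling LP-rounding for hierarchical clustering and fitting distances by ultrametrics. arXiv:2504.06700, 2025.

[6] M. Braverman and E. Mossel. Noisy sorting without resampling. In *SODA*, pages 268–276, 2008.

[7] M. Charikar, V. Guruswami, and A. Wirth. Clustering with qualitative information. *Journal of Computer and System Sciences*, 71(3):360–383, 2005.

[8] V. Cohen-Addad, D. Das, E. Kipouridis, N. Parotsidis, and M. Thorup. Fitting distances by tree metrics minimizing the total error within a constant factor. *Journal of the ACM*, 71(2), 2024.

[9] R. Fagin, R. Kumar, M. Mahdian, D. Sivakumar, and E. Vee. Comparing and aggregating rankings with ties. In *PODS*, pages 47–58, 2004.

[10] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19(2):175–220, 1999.

[11] A. Gionis, H. Mannila, K. Puolamäki, and A. Ukkonen. Algorithms for discovering bucket orders from data. In *KDD*, pages 561–566, 2006.

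[12] O. Goldreich, S. Goldwasser, and D. Ron. Property testing and its connection to learning and approximation. *Journal of the ACM*, 45(4):653–750, 1998.

[13] S. Kenkre, A. Khan, and V. Pandit. On discovering bucket orders from preference data. In *SIAM International Conference on Data Mining*, 2011.

[14] C. Kenyon-Mathieu and W. Schudy. How to rank with few errors. In *STOC*, pages 95–103, 2007.

[15] R. Krauthgamer and J. R. Lee. Navigating nets: Simple algorithms for proximity search. In *SODA*, 2004.

[16] F. S. Roberts. Homogeneous families of semiorders and the theory of probabilistic consistency. *Journal of Mathematical Psychology*, 8:248–263, 1971.

[17] M. Romano, L. Coraggio, C. Conversano, and A. D'Ambrosio. Kemeny median rankings with ties under constraints on the buckets. arXiv:2611.28925, 2026.

[18] N. B. Shah, S. Balakrishnan, A. Guntuboyina, and M. J. Wainwright. Stochastically transitive models for pairwise comparisons: Statistical and computational issues. arXiv:1510.05610, 2015.
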